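# Evidence synthesis with selectively timed survival summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-analyses of time-to-event outcomes often include studies that report survival rates at one time point, or a hazard ratio at one data cut. Existing models treat that time as fixed, although it may have been chosen after the data were seen. We determine what such reports can reveal when nothing is assumed about the choice. In the normal working model, two treatment effects can produce identically distributed reports if and only if they differ by at most $2b$, where $b$ is the median of the largest estimation error among the candidate times. No model for the selection and no number of studies can then separate them. For any finite collection of studies, we bound the minimax error probability from both sides in terms of one explicit quantity. For many similar studies with at least two candidate times, the sample median gives the shortest confidence interval to second order, without its usual $2/\pi$ loss of efficiency. The threshold also holds for rounded Kaplan–Meier estimates from censored data. In one example, seven prespecified analyses give a shorter 95% interval than any number of selectively timed ones.

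## 1 Introduction

Published trials describe a time-to-event outcome in different formats. Some show Kaplan–Meier (KM) curves, some give a hazard ratio (HR), and some give only the survival rates at one time point. Fu et al. (2022) call these type I, II and III data and combine them in a multilevel model, the meta-analysis of reconstructed survival data (MARS). They include the sparser formats to reduce selection bias, and show that type III studies add efficiency. Survival rates at reported times are also pooled by Dear (1994), Arends et al. (2008) and Hanada (2026).

In these methods the reporting time enters as a design point. However, investigators who quote a 3-year rate have usually seen the 1-year and 5-year rates too. The literature on selective reporting leaves two difficulties.

First, calculations of the bias usually start from a particular reporting rule. Hutton and Williamson (2000), the closest work in meta-analysis, study the selection of the most significant of several correlated outcomes. Biau (2026) studies selection by a score, and Cai et al. (2026) model the researcher's incentives. The worst-case bound of Copas and Jackson (2004) concerns missing studies rather than choices within a study.

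Second, the bias of one estimator does not tell us what a better estimator could do. The reported times are visible, and selection distorts the distribution of the reported values, so one might hope to learn the rule from many studies and correct for it. Faridani (2025) shows that a flexible distribution of true effects can hide some forms of selection. That leaves open how much can be learned about the effect when everything else in the model is known.

The main contribution of this paper is an exact answer, valid over all reporting rules. We find the resolution below which the reports carry no information, bound the minimax error for studies of arbitrary sizes and formats, and show that the median is optimal to second order.

The conclusion resembles those of Huber (1964, 1968) for contaminated samples, although here every report is a genuine estimate. We use the least favorable pairs of Huber and Strassen (1973), which Kaido and Zhang (2019) applied to models with an unspecified selection mechanism. That theory gives the existence of a pair but does not evaluate it. Our new step is to evaluate it, by combining Gaussian noise stability with Ehrhard's inequality. This works because survival estimates at different times are positively correlated, and the result can fail without that property.

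Section 2 describes the motivating setting and Section 3 the model. Section 4 states the results, Section 5 applies them, and Section 6 discusses their limits. Proofs are in the Appendix.

## 2 Motivating setting: minimal residual disease in leukemia

Fu et al. (2022) analyze 64 studies of minimal residual disease in acute myeloid leukemia. Of these, 16 supply KM curves, 36 supply HRs, and 12 supply only survival rates. We do not suggest that any of these studies chose its reporting time from its results. But a reviewer generally cannot verify the contrary, and so needs to know how much the type II and III studies contribute without that assumption.

In MARS, the hazard in arm $x\in\{0,1\}$ of study $k$ is
$$\lambda(t)\exp[\alpha_k+\{\beta(t)+\mu_k\}x].$$
The log ratio of the cumulative hazards at time $t$ is therefore $\mu_k+g(t)$, where $g(t)=\log(\int_0^t\lambda e^{\beta}/\int_0^t\lambda)$. We take $\mu_k\sim N(\theta,\tau^2)$ and study the overall effect $\theta$. We treat $g$ as known. Under proportional hazards it can be taken to be zero, and otherwise it is estimated from the curves. Knowing $g$ can only help the analyst, so our lower bounds also apply when it is unknown.

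## 3 Model for selected survival summaries

### 3.1 Candidate summaries

A study has $m$ candidate estimates $\theta+\xi_1,\dots,\theta+\xi_m$. As is usual in aggregate data meta-analysis, we take the errors to be normal with known covariance:
$$\xi\sim N(0,\Sigma),\qquad \Sigma\text{ positive definite},\qquad \Sigma_{ij}\ge0\ \text{ for all } i,j. \tag{1}$$
Different studies have independent errors and may have different $m$ and $\Sigma$. Condition (1) covers the three formats.

**Survival rates (type III).** At candidate times $t_1<\dots<t_m$, take the difference of $\log\{-\log\hat S_x(t_j)\}$ between the arms and subtract $g(t_j)$. Suppose arm $x$ has size $n_x$, cumulative hazard $\Lambda_x$ and at-risk probability $y_x$. The large-sample covariance is
$$\Sigma_{ij}=\tau^2+\sum_{x=0}^1\frac{C_x(t_i\wedge t_j)}{n_x\Lambda_x(t_i)\Lambda_x(t_j)},\qquad C_x(t)=\int_0^t\frac{d\Lambda_x}{y_x}. \tag{2}$$

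**Hazard ratios (type II).** Under proportional hazards, log HR estimates at data cuts with information $I_1<\dots<I_m$ have $\Sigma_{ij}=\tau^2+1/\max(I_i,I_j)$ (Tsiatis, 1982).

**Complete reports (type I).** If all candidates are shown, their generalized least squares average is sufficient for $\theta$. Such a study has $m=1$, as does a study whose reporting time was prespecified.

### 3.2 Reporting rules

The study reports $(J,Y)$, where $J\in\{1,\dots,m\}$ and $Y=\theta+\xi_J$. A *reporting rule* is any possibly randomized way of choosing $J$ after seeing all the candidates. The analyst sees both $J$ and $Y$ but does not know the rule. Let $\mathcal P_\theta$ be the set of distributions of $(J,Y)$ produced by all rules.

### 3.3 Summary measures

Write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. Define
$$M=\max_j\xi_j,\qquad F(r)=P(M\le r),\qquad b=F^{-1}(1/2),\qquad z(r)=\max\{\Phi^{-1}(F(r)),0\}.$$
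The density $f=F'$ is continuous and positive. If $m\ge2$, then $b>0$, and $z(r)=0$ for $r\le b$. If $m=1$ and the standard error is $\sigma$, then $b=0$ and $z(r)=r/\sigma$ for $r>0$.

For $K$ studies and $r>0$, put
$$D(r)=\sum_{k=1}^K z_k(r)^2,\qquad R(r)=\inf_{\hat\theta}\ \sup_{\theta,\ \text{rules}}\ \max\{P(\hat\theta\ge\theta+r),\,P(\hat\theta\le\theta-r)\}.$$
For $0<\alpha<1/2$, let $r_\alpha=\inf\{r:R(r)\le\alpha\}$. This is the smallest half-length of a fixed-length confidence interval that misses on each side with probability at most $\alpha$, whatever the rules.

## 4 Theoretical properties

### 4.1 Identifiability

**Theorem 1.** *Under (1), if $|\theta-\theta'|=2r>0$, then*
$$\min_{\nu\in\mathcal P_\theta,\ \nu'\in\mathcal P_{\theta'}}\mathrm{TV}(\nu,\nu')=\max\{2F(r)-1,\,0\},$$
*where $\mathrm{TV}$ is the total variation distance. In particular, $\theta$ and $\theta'$ can produce identically distributed reports if and only if $|\theta-\theta'|\le2b$.*

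The value in Theorem 1 is achieved by checking whether $Y$ lies above the midpoint of $\theta$ and $\theta'$. Against the worst rules, nothing is gained from the reported time or from the shape of the distribution of $Y$. The theorem also has a probabilistic reading. A vector satisfying (1) and a copy shifted by $\Delta>0$ can be coupled to agree almost surely in at least one coordinate exactly when $\Delta\le2b$.

### 4.2 Relative efficiency

**Theorem 2.** *For any $K$ studies satisfying (1) and any $r>0$,*
$$\bar\Phi\big(\sqrt{D(r)}\big)\ \le\ R(r)\ \le\ e^{-D(r)/4}.$$
*When $D(r)>0$, the upper bound is achieved by a weighted median of the reported values, with weights $w_k=\log\{\Phi(z_k(r))/\bar\Phi(z_k(r))\}$.*

Thus $R(r)\to0$ along a sequence of meta-analyses if and only if $D(r)\to\infty$. The lower bound is exact for complete reports. It is also exact for $K=1$ and $r\ge b$, where it is attained by the simultaneous interval $Y\pm r$ familiar from post-selection inference (Berk et al., 2013).

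**Corollary.** *Combine complete reports of total precision $W=\sum\sigma_k^{-2}>0$ with $K'$ selected reports that have a common $\Sigma$ and threshold $b$. For every $K'$ and every $r\le b$,*
$$R(r)=\bar\Phi(r\sqrt W),$$
*and this is attained by discarding the selected reports. As $K'\to\infty$,*
$$r_\alpha\to\min\{b,\ \Phi^{-1}(1-\alpha)/\sqrt W\}.$$

The efficiency gain that Fu et al. (2022) obtain from type III data therefore depends on the reporting times being fixed. Without that assumption, the gain is exactly zero once the complete reports reach resolution $b$.

The next theorem closes the gap in Theorem 2 for many similar studies.

**Theorem 3.** *Suppose all $K$ studies have the same $\Sigma$ satisfying (1), with $m\ge2$. For every $c>0$, as $K\to\infty$,*
$$R(b+c/\sqrt K)\to\bar\Phi\{2f(b)c\},$$
*and the sample median attains this limit. Consequently,*
$$r_\alpha=b+\frac{\Phi^{-1}(1-\alpha)}{2f(b)\sqrt K}+o(K^{-1/2}).$$

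Theorem 3 is false for $m=1$, where the median has efficiency $2/\pi$ relative to the mean. A single additional candidate time makes the median fully efficient in the minimax sense.

### 4.3 Kaplan–Meier estimates from censored data

The threshold is not an artifact of exact normality. Consider trials with $n$ patients per arm and hazards $\lambda(t)\exp\{(2x-1)\delta/(2\sqrt n)\}$, so that the log HR is $\delta/\sqrt n$. Censoring is independent, with the same fixed distribution in both arms. Let $\Lambda=\int\lambda$, and let $y$ and $C$ be as in (2) at $\delta=0$. Assume that $m\ge2$, $0<\Lambda(t_1)<\dots<\Lambda(t_m)$ and $y(t_m)>0$. Define
$$U_{xj}=\sqrt n\,[\log\{-\log\hat S_x(t_j)\}-\log\Lambda(t_j)],$$
and compute $b$ from $\Sigma_{ij}=2C(t_i\wedge t_j)/\{\Lambda(t_i)\Lambda(t_j)\}$.

A *rounded report* consists of $J$ and the cell containing $(U_{0J},U_{1J})$, in a fixed finite partition of the extended plane into rectangles with nonempty interiors. The partition may be arbitrarily fine. The rates in both arms are now reported, and $J$ may depend on all the patient data.

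**Theorem 4.**

1. *If $0<r<b$, then for all large $n$ there are reporting rules under $\delta=-r$ and $\delta=r$ whose rounded reports have exactly the same distribution. No number of independent trials can then distinguish the two effects.*
2. *If $r>b$ and $\delta$ is fixed, there are $c>0$ and $n_0$ with the following property. For all $n\ge n_0$, all $K$ and all rules, the median of the $K$ unrounded contrasts $U_{1J}-U_{0J}$ is within $r$ of $\delta$ with probability at least $1-2e^{-cK}$.*

## 5 Application

**Heterogeneity does not remove the threshold.** Write $M=\tau Z+M^0$, where $Z$ is standard normal and $M^0$ is the largest sampling error. Then
$$b\le EM^0,\qquad b\to EM^0\quad\text{as }\tau\to\infty. \tag{3}$$
The inequality is a case of Kwapień (1994). By Lemma 1 below, $M$ is distributed as an increasing convex function of a standard normal variable, so Jensen's inequality gives $b\le EM=EM^0$. The limit follows from
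$$\tau\{F(r)-1/2\}=\tau E[\Phi\{(r-M^0)/\tau\}-1/2]\to(r-EM^0)/\sqrt{2\pi}.$$

This gives an interval that needs no estimate of $\tau$. Let $B=\max_kEM^0_k$, and order the reported values. Each event $M_k>B$ has probability at most $1/2$, and the same holds for the smallest errors by symmetry. Hence
$$[\,Y_{(l)}-B,\ Y_{(K+1-l)}+B\,]$$
has coverage at least $1-2P\{\mathrm{Bin}(K,1/2)<l\}$. With 12 studies and $l=3$, the coverage is at least 96%.

**Two survival rates.** Take $n$ patients per arm, no treatment effect and no censoring before $t_2$. Suppose survival is $1/2$ at $t_1$ and $1/4$ at $t_2$. By (2), $\xi_1-\xi_2$ has variance $1.5/\{n(\log2)^2\}$, so
$$EM^0=\mathrm{sd}(\xi_1-\xi_2)/\sqrt{2\pi}\approx0.70/\sqrt n.$$
The leukemia studies average about 63 patients per group. At that size, $B\approx0.09$ on the log HR scale.

**A window of data cuts.** Theorem 2 and its Corollary extend to a continuous Gaussian process of candidates on a compact interval, provided its finite-dimensional distributions satisfy (1) and $F$ is continuous. The proof of the upper bound is unchanged. For the lower bound, take finite sets of times increasing to a dense set; their distribution functions decrease to $F$.

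Suppose $\tau=0$ and a trial may report its HR at any information level $u\in[I/2,I]$. The error is a Brownian motion evaluated at time $1/u$. By the reflection principle, $M$ is distributed as $(Z+|Z'|)/\sqrt I$ with $Z,Z'$ independent standard normal. This is $\sqrt{2/I}$ times the larger of the independent standard normal variables $(Z\pm Z')/\sqrt2$. Therefore
$$F(r)=\Phi\big(r\sqrt{I/2}\big)^2,\qquad b=\sqrt{2/I}\;\Phi^{-1}(2^{-1/2})\approx0.771/\sqrt I.$$
Since $(1.96/0.771)^2\approx6.5$, seven prespecified final analyses give a shorter 95% interval than any number of selected ones. Once those seven are available, the selected reports cannot shorten the interval at all.

## 6 Discussion

A survival summary whose time may have been selected is informative only at resolutions coarser than the median of the largest candidate error. At such resolutions, counting how many reports fall on each side of a proposed effect is close to the best that can be done.

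The loss comes from hindsight. For type II data with $\tau=0$, the sequence $I_j\xi_j$ is a martingale. If $J$ is a stopping time, as in a group sequential trial, then $E\{I_J(Y-\theta)\}=0$, and inverse-variance pooling of many similar trials is consistent.

The sign condition in (1) cannot be dropped. Take $m=2$, unit variances, correlation $\rho$ and $r=1/2$. Let $E=\bigcup_{k\in\mathbb Z}(2k-\frac12,2k+\frac12)$, and decide for $\theta=r$ rather than $-r$ when $Y-\frac12\in E$. Under either effect and any rule, the decision is correct with probability at least $P(\xi_1\in E,\xi_2\in E)$. As $\rho\to-1$, this tends to $P(Z\in E)\approx0.5046$, while $b\to0.674$. So the two effects can be distinguished although $r<b$.

Our results have three limitations. Theorems 1–3 use the normal working model, and Theorem 4 transfers only the threshold, under local alternatives. The worst case includes rules that understate the effect as well as rules that exaggerate it, so knowledge of the direction of selection could reduce the loss. Finally, we treat one selected time per study. The exact threshold for studies that select several times remains open.

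## Appendix A: Tools and lemmas

We use the following published results.

**(T1) Noise stability** (Neeman, 2014, extending Borell, 1985). Let $\xi$ satisfy (1), and let $E_j$ be Borel sets with $P(\xi_j\in E_j)\le P(\xi_j\le c_j)$ for each $j$. Then $P(\xi_j\in E_j\ \forall j)\le P(\xi_j\le c_j\ \forall j)$.

**(T2) Ehrhard's inequality** (Ehrhard, 1983). For a Gaussian measure $\gamma$, convex sets $A,A'$ and $0<s<1$,
$$\Phi^{-1}\{\gamma(sA+(1-s)A')\}\ge s\,\Phi^{-1}\{\gamma(A)\}+(1-s)\,\Phi^{-1}\{\gamma(A')\}.$$

**(T3) Selections** (Artstein, 1983). A distribution $\nu$ is that of a random point of a random compact set $\Xi$ if and only if $\nu(A)\le P(\Xi\cap A\ne\emptyset)$ for all Borel $A$.

**(T4) Least favorable pairs** (Huber and Strassen, 1973, Theorem 4.1). Let $v_-,v_+$ be 2-alternating capacities on a Polish space. There are distributions $\nu_\pm\le v_\pm$ and a version $\pi$ of $d\nu_+/d\nu_-$, with values in $[0,\infty]$, such that for all $t$,
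$$\nu_-(\pi>t)=v_-(\pi>t),\qquad \nu_+(\pi\le t)=v_+(\pi\le t).$$

**(T5) Comparison of experiments** (Blackwell, 1953). Suppose that, at every level, the most powerful test for one pair of distributions is at least as powerful as that for a second pair. Then a Markov kernel maps the first pair to the second.

For $c\in\mathbb R^m$, let $G(c)=P(\xi_j\le c_j\ \forall j)$ and $\psi=\Phi^{-1}\circ G$. Thus $F(r)=G(r\mathbf 1)$.

**Lemma 1.** *The function $\psi$ is concave. It is strictly concave if $m\ge2$.*

*Proof.* Concavity is (T2) for orthants. Suppose $m\ge2$ and $\psi$ is affine on a segment. As the convolution of a bounded function with a normal density, $G$ is real analytic, and hence so is $\psi$. Thus, for some $c$, $\ell$ and $u\ne0$,
$$\psi(c+su)=\psi(c)+s\ell\qquad\text{for all } s\in\mathbb R.$$
Let $\sigma_j^2=\Sigma_{jj}$. Since $\psi(c+su)\le(c_j+su_j)/\sigma_j$ for all $s$, we have $u_j=\ell\sigma_j$ for every $j$, and so $\ell\neq0$. Taking $s=w/\ell$, the union bound gives
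$$\bar\Phi\{\psi(c)+w\}\le\sum_j\bar\Phi(c_j/\sigma_j+w)\qquad\text{for all }w.$$
But $\psi(c)<c_j/\sigma_j$ for every $j$, because $m\ge2$ and $\Sigma$ is nonsingular. The right side is therefore of smaller order than the left as $w\to\infty$, a contradiction. ∎

Fix $r>0$ and consider testing $\theta=-r$ against $\theta=r$. A test rejects on a Borel set $A\subset\{1,\dots,m\}\times\mathbb R$ with sections $A_j$. Its guaranteed probabilities of a correct decision are
$$p_-(A)=P(-r+\xi_j\notin A_j\ \forall j),\qquad p_+(A)=P(r+\xi_j\in A_j\ \forall j).$$

**Lemma 2.** *Either $p_-(A)p_+(A)=0$, or there is $a\in\mathbb R^m$ with*
$$p_-(A)\le G(r\mathbf 1+a),\qquad p_+(A)\le G(r\mathbf 1-a).$$
*In the second case,*
$$\Phi^{-1}\{p_-(A)\}+\Phi^{-1}\{p_+(A)\}\le2\Phi^{-1}\{F(r)\}. \tag{4}$$

*Proof.* If some $A_j$ or its complement is Lebesgue null, the first case holds. Otherwise choose a finite $a_j$ with
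$$P(-r+\xi_j\in A_j)=P(-r+\xi_j>a_j).$$
Applying (T1) to the complements of the $A_j$ gives the bound on $p_-$.

The likelihood ratio of $r+\xi_j$ to $-r+\xi_j$ is increasing. By the Neyman–Pearson lemma,
$$P(r+\xi_j\in A_j)\le P(r+\xi_j>a_j)=P(\xi_j\le r-a_j).$$
A second use of (T1) gives the bound on $p_+$. Finally, Lemma 1 gives $\psi(r\mathbf 1+a)+\psi(r\mathbf 1-a)\le2\psi(r\mathbf 1)$, which proves (4). ∎

**Lemma 3.** *There are $\nu_-\in\mathcal P_{-r}$ and $\nu_+\in\mathcal P_r$, with likelihood ratio $\pi$, such that for all $t$,*
$$\nu_-(\pi\le t)=p_-(\{\pi>t\}),\qquad \nu_+(\pi>t)=p_+(\{\pi>t\}). \tag{5}$$
*Moreover, one Markov kernel maps $N(-z(r),1)$ to $\nu_-$ and $N(z(r),1)$ to $\nu_+$.*

*Proof.* Let $\Xi_\pm=\{(j,\pm r+\xi_j):1\le j\le m\}$ and $v_\pm(A)=P(\Xi_\pm\cap A\neq\emptyset)$. The indicator of hitting a set is submodular in the set, so $v_\pm$ is 2-alternating. Since $\Xi_\pm$ is finite, $v_\pm$ is continuous along monotone sequences of sets and is a capacity.

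By (T3), each distribution dominated by $v_\pm$ is that of a random point of $\Xi_\pm$. The conditional distribution of its index given $\xi$ is a reporting rule, so the distribution belongs to $\mathcal P_{\pm r}$. Now (T4) gives (5).

Put $H(u)=\Phi\{\Phi^{-1}(u)+2z(r)\}$. This is the power of the best level-$u$ test of $N(-z(r),1)$ against $N(z(r),1)$, and it is continuous and concave on $[0,1]$. Lemma 2 gives $p_+(A)\le H\{1-p_-(A)\}$ for every $A$; this is trivial in its first case. By (5),
$$\nu_+(\pi>t)\le H\{\nu_-(\pi>t)\}.$$
Monotone limits give the same inequality for the sets $\{\pi\ge t\}$. Concavity extends it to mixtures of these tests, and hence to all Neyman–Pearson tests. Apply (T5). ∎

## Appendix B: Proofs of the main results

**Proof of Theorem 1.** By translation, take the effects to be $\pm r$. Lemma 3 gives
$$\mathrm{TV}(\nu_-,\nu_+)\le2\Phi\{z(r)\}-1=\max\{2F(r)-1,0\}.$$
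Conversely, under any rule, $P(Y>0)\le1-F(r)$ when $\theta=-r$. By symmetry of $\xi$, $P(Y>0)\ge F(r)$ when $\theta=r$. ∎

**Proof of Theorem 2.** Give each study the pair from Lemma 3, independently. The $K$ reports are then a randomization of one observation from $N(\pm\mathbf z,I_K)$, where $\mathbf z=(z_k(r))_{k\le K}$. Every estimator therefore satisfies
$$P_{-r}(\hat\theta\ge0)+P_r(\hat\theta\le0)\ge2\bar\Phi(\|\mathbf z\|),$$
which is the lower bound.

The upper bound is trivial if $D(r)=0$. Otherwise let $\hat\theta$ be the weighted median. Put $s_k=1$ if $M_k\ge r$ and $s_k=-1$ otherwise. If $\hat\theta\ge\theta+r$, then studies with $Y_k\ge\theta+r$ carry at least half the weight, so $\sum w_ks_k\ge0$ whatever the rules. The $s_k$ are independent, and Markov's inequality gives
$$P(\hat\theta\ge\theta+r)\le\prod_kEe^{w_ks_k/2}=\prod_k2\sqrt{\Phi(z_k)\bar\Phi(z_k)}.$$
A square contains its inscribed disc, so $\{2\Phi(z)-1\}^2\ge1-e^{-z^2/2}$. Equivalently, $4\Phi(z)\bar\Phi(z)\le e^{-z^2/2}$. The product is thus at most $e^{-D(r)/4}$. The other tail is symmetric. ∎

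**Proof of the Corollary.** For $r\le b$, we have $D(r)=r^2W$, and the inverse-variance mean of the complete reports attains the lower bound. For $r>b$, we have $D(r)\ge K'z(r)^2\to\infty$, so $R(r)\to0$. The limit of $r_\alpha$ follows. ∎

**Proof of Theorem 3.** Let $r=b+c/\sqrt K$ and $\eta=2F(r)-1$, so that $\sqrt K\eta\to2f(b)c$.

If the sample median is at least $\theta+r$, then at least $K/2$ of the $M_k$ are at least $r$. Their number is $\mathrm{Bin}(K,1-F(r))$, so the probability of this event tends to $\bar\Phi\{2f(b)c\}$. The other tail is symmetric. This proves the upper bound. We prove the lower bound in three steps.

*Step 1: every test that beats guessing is nearly balanced.* We show that there is $\epsilon=\epsilon(r)\to0$ as $r\downarrow b$ such that
$$p_-(A)+p_+(A)>1\quad\Longrightarrow\quad|p_\pm(A)-1/2|\le\epsilon. \tag{6}$$
Let $h_r(a)=\psi(r\mathbf 1+a)+\psi(r\mathbf 1-a)$. By Lemma 1, $h_b$ is strictly concave. It is even and $h_b(0)=0$, so $h_b(a)<0$ for $a\ne0$.

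Fix $\zeta>0$. By continuity, $h_r<0$ on the sphere $\|a\|=\zeta$ for all $r>b$ close to $b$. Since $h_r(0)>0$ and $h_r$ is concave, $h_r<0$ outside that sphere too.

If $p_-+p_+>1$, Lemma 2 supplies $a$ with
$$1-G(r\mathbf 1+a)\le1-p_-<p_+\le G(r\mathbf 1-a).$$
Then $h_r(a)>0$, so $\|a\|<\zeta$. Both ends of the display tend to $G(b\mathbf 1)=1/2$ as $\zeta\to0$ and $r\downarrow b$. This proves (6).

*Step 2: the likelihood ratio is nearly two-valued.* Take the pair from Lemma 3. By the proof of Theorem 1, its total variation distance is $\eta$.

If $t\ge1$ and $\nu_+(\pi>t)>0$, then $\nu_+(\pi>t)>\nu_-(\pi>t)$. By (5) and (6), $\nu_-(\pi>t)\ge1/2-\epsilon$. Hence
$$\eta\ge\nu_+(\pi>t)-\nu_-(\pi>t)\ge(t-1)(1/2-\epsilon).$$
If $t<1$ and $\nu_-(\pi\le t)>0$, then $\nu_-(\pi\le t)>\nu_+(\pi\le t)$. The same argument gives $\nu_-(\pi\le t)\ge1/2-\epsilon$ and $\eta\ge(1-t)(1/2-\epsilon)$.

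It follows that $\nu_+\ll\nu_-$ and that, almost surely,
$$|\pi-1|\le\kappa:=2\eta/(1-2\epsilon).$$
Since $E_-|\pi-1|=2\eta$, where $E_-$ denotes expectation under $\nu_-$,
$$4\eta^2\le E_-(\pi-1)^2\le4\eta^2/(1-2\epsilon).$$

*Step 3: the limiting error.* Put $d=4f(b)c$. Then $KE_-(\pi-1)^2\to d^2$ and $\kappa=O(K^{-1/2})$. The likelihood ratio $L_K$ of the $K$ reports satisfies
$$\log L_K=\sum_k(\pi_k-1)-\tfrac12\sum_k(\pi_k-1)^2+O(K\kappa^3).$$
Under $\nu_-$, the first sum converges in distribution to $N(0,d^2)$ by Lindeberg's theorem. The second converges in probability to $d^2$, because its variance is at most $K\kappa^4$. The smallest possible sum of the two testing errors is therefore
$$E_-\min(1,L_K)\to2\bar\Phi(d/2).$$
As in the proof of Theorem 2, this gives $\liminf R(r)\ge\bar\Phi\{2f(b)c\}$. The expansion of $r_\alpha$ follows because $R$ is nonincreasing. ∎

**Proof of Theorem 4.** The central limit theorem for the KM estimator (Gill, 1980, Section 4.2) and the delta method show that the two arms have independent normal limits, each with covariance $\Sigma/2$. Consequently,
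$$(U_1-U_0,\ U_1+U_0)\ \Rightarrow\ (\delta\mathbf 1+\xi,\ V),$$
where $\xi$ and $V$ are independent $N(0,\Sigma)$ vectors. The matrix $\Sigma$ satisfies (1), since $C(t_j)$ is positive and strictly increasing in $j$.

For part 2, the probability that some candidate contrast is at least $\delta+r$ tends to $1-F(r)<1/2$. The same is true of the lower tail. Apply Hoeffding's inequality to the number of trials in which each event occurs.

For part 1, let $q_j$ be the cell containing $(U_{0j},U_{1j})$. For sets of cells $B_1,\dots,B_m$, define
$$T_n(B)=P_{-r}(q_j\notin B_j\ \forall j)+P_r(q_j\in B_j\ \forall j).$$
We claim that, for large $n$, $T_n(B)\le1$ for every $B$. If some $B_j$ contains no cells or all cells, one term vanishes and the claim holds. Otherwise, since the cell boundaries are null,
$$T_n(B)\to E\{p_-(A^V)+p_+(A^V)\},$$
where $A^V_j$ is the set of $y$ for which $((V_j-y)/2,(V_j+y)/2)$ lies in a cell of $B_j$.

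Because $F(r)<1/2$, inequality (4) gives $p_-+p_+<1$ whenever both terms are positive. So the sum is always at most 1, with equality only if $p_-=1$ or $p_+=1$. The vector $(V_1,V_2)$ has a positive density, and both $B_1$ and the complement of $B_2$ contain open rectangles. Hence, with positive probability, both $A_1^V$ and the complement of $A_2^V$ have positive measure. On that event $p_-<1$ and $p_+<1$. The limit of $T_n(B)$ is therefore strictly below 1. There are finitely many $B$, so the claim follows.

Call two vectors of cells adjacent if they agree in some coordinate. For any set $Q$ of such vectors, let $B_j$ be its $j$th projection. The claim gives
$$P_r(q\in Q)\le P_r(q_j\in B_j\ \forall j)\le P_{-r}(q_j\in B_j\text{ for some }j).$$
The last event says that $q$ is adjacent to a member of $Q$. By the measure form of Hall's marriage theorem (Strassen, 1965), the two distributions of $q$ have a coupling supported on adjacent pairs. Let $J$ be the first coordinate of agreement. Under each effect, draw $J$ from its conditional distribution given that effect's own vector $q$. The two resulting rules give the same distribution of $(J,q_J)$. ∎
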